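# Cutting Plane Direct Search for Mixed Variable Optimization with Yes/No Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Abramson, Audet, Chrissis and Walston showed that mixed variable mesh adaptive direct search has Clarke stationary limit points, provided that the objective is Lipschitz, the hypertangent cone is nonempty and the refining directions are dense. We prove a finite version of their theorem, without the density hypothesis, for a new randomized direct search that likewise sees the constraints only through yes/no answers. Suppose that the objective is Lipschitz and bounded below, that the feasible set is closed and satisfies a uniform hypertangent condition, and that a feasible ball is known. With $n$ continuous variables, initial gap $\Gamma$ and no categorical variables, $\tilde O(n^3(1+\Gamma/(\delta\varepsilon)))$ evaluations yield, with high probability, a point that is Clarke stationary up to a radius $\delta$ and a slope $\varepsilon$. No convexity is needed, and the Lipschitz constant and the width of the hypertangent cones enter only through logarithms. A polynomial bound also holds with finitely many categories and an extended poll, when discrete neighbors share their continuous variables. Other neighborhoods and discontinuous objectives are covered at a start-up cost that can be exponential, and we show that this cost is unavoidable.

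**Keywords** direct search, mixed variables, extreme barrier, nonsmooth optimization, evaluation complexity

## 1 Introduction

In this paper, we replace the asymptotic stationarity theorem of Abramson, Audet, Chrissis and Walston [1] by a bound on the number of evaluations. The problem and the information available to the algorithm are those of [1], but the poll step is different.

A point $x=(x^c,x^d)$ has a continuous part $x^c\in\mathbb R^n$, $n\ge1$, and a category $x^d$ in a discrete set $\Omega^d$. Continuous variables that a category does not use are ignored. We consider

$$\min_{x\in\Omega}f(x),\qquad \Omega=\bigcup_{x^d\in\Omega^d}\Omega^c(x^d)\times\{x^d\}. \tag{1}$$

An evaluation returns the extreme barrier value $f_\Omega(x)$, which equals $f(x)$ on $\Omega$ and $\infty$ elsewhere. Thus no constraint value, normal vector or projection is available. The user also supplies a finite set $\mathcal N(x)\subset\Omega$ of discrete neighbors of each $x\in\Omega$.

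The MV-MADS algorithm of [1] extends mesh adaptive direct search [3] to (1). Theorems 10 and 11 of [1] concern limits of refining subsequences and of extended poll endpoints. Such a limit is Clarke stationary if $f$ is Lipschitz near it, its hypertangent cone is nonempty, and the refining directions are dense in that cone. CatMADS [4] extends this analysis. For continuous variables, the covering step of Audet, Bouchet and Bourdin [2] even yields local minimizers. These results are asymptotic, and they rest on filling a sphere or a ball, which at a fixed resolution takes a number of points exponential in $n$.

Polynomial bounds are known when more information is available. Consider Goldstein's [12] relaxation of Clarke stationarity, with radius $\delta$ and slope $\varepsilon$, for an $L$-Lipschitz function with initial gap $\Gamma$. Following the first-order method of Zhang et al. [21], Kornowski and Shamir [16] obtained $O(nL^2\Gamma/(\delta\varepsilon^3))$ function values without constraints. Buzaglo and Kornowski [6] reach this order, up to logarithms, on a convex set with projections. Grimmer and Jia [13] allow nonconvex constraints whose values and gradients can be computed. For $\delta=\varepsilon$ and no constraints, Davis et al. [9] use cutting planes to obtain $\tilde O(n\varepsilon^{-3})$ gradient evaluations, or $\tilde O(n\varepsilon^{-2})$ under weak convexity. Normal vectors have been recovered from binary answers for convex sets [17] and for smooth or regular boundaries [7, 20]. We know of no published bound polynomial in $n$ for a nonsmooth, nonconvex set given by yes/no answers.

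We prove such a bound for a Lipschitz objective that is bounded below, on a closed set with a uniform hypertangent condition, starting from a feasible ball (Theorem 9). Without categorical variables it is

$$\tilde O\big(n^3(1+\Gamma/(\delta\varepsilon))\big).$$

The constant $L$ and the width of the hypertangent cones appear only in logarithms. Even without constraints, the bound is smaller than that of [16] when $\varepsilon<L/n$, up to logarithms, although [16] also allows noisy values. Theorem 9 covers finitely many categories when neighbors share their continuous part. It follows from Theorem 8, which applies to any Borel barrier function that is bounded below, under a condition on the points at which local descents begin.

Several ingredients are borrowed. Applying cutting planes to the set of descent directions is an idea of [9]. We use the classical center of gravity method in the robust form of [5]. Shaping the samples like the localization set is familiar from convex derivative-free optimization [19], and bisection followed by a Monte Carlo estimate of a normal is used in [7]. The difficulty here is that the boundary may be so rough that this estimate has mean almost zero. We overcome it by drawing the sampling scale at random. The standard variance identity for the heat semigroup then shows that a logarithmic range of scales is enough.

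Section 2 presents the algorithm, Section 3 analyzes it, and Section 4 discusses the limits of the results.

*Notation.* Norms are Euclidean, and $B_r(y)$ is an open ball. We put $N=n+1$ and write $e_1,\dots,e_N$ for the coordinate vectors of $\mathbb R^N$. The symbols $\omega,\omega',\omega_i$ denote independent standard Gaussian vectors in $\mathbb R^N$. The constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithmic factors. When the category $x^d$ is fixed, we write $F(y)=f_\Omega(y,x^d)$.

## 2 Mixed Variable Cutting Plane Direct Search (MV-CPDS)

The algorithm has tolerances $\delta,\varepsilon,\eta>0$ and $\theta\in(0,\frac12]$, an extended poll trigger $\xi>0$, start-up parameters $r\in(0,\delta/8]$ and $p\in(0,1]$, and a confidence parameter $\beta\in(0,1)$. Its target is obtained by attaching constants to the notion of a hypertangent direction of descent.

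**Definition 1** *Let $f_\Omega(x)<\infty$. A vector $v\in\mathbb R^n$ with $\|v\|\le1$ is a $(\delta,\theta,\varepsilon)$-descent direction at $x$ if*

$$F(y+tw)\le F(y)-\varepsilon t\quad\text{whenever } w\in B_\theta(v),\ t>0,\ \text{and } y,\,y+tw\in B_\delta(x^c). \tag{2}$$

*If no such vector exists, $x$ is $(\delta,\theta,\varepsilon)$-stationary.*

We omit the three parameters when they are clear. Theorems 9 and 10 relate this notion to those of Goldstein and Clarke.

A local descent must first find some room around its starting point.

**Definition 2** *A point $x$ with $f_\Omega(x)<\infty$ is accessible if it is stationary, or if $F\le f(x)+\varepsilon\delta/32$ on a fraction at least $p$ of the volume of $B_r(x^c)$.*

Every point of finite value is accessible when $p\le(\theta/2)^n$. Indeed, a descent direction $v$ gives $F\le f(x)$ on $x^c+\frac r2B_\theta(v)\subset B_r(x^c)$.

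Within a category, the algorithm works with the scaled epigraph

$$E=\{(y,h)\in\mathbb R^N: F(y)\le\varepsilon h/2\}.$$

Testing membership in $E$ costs one evaluation.

**Definition 3** *A state is a triple $(x,\zeta,\rho)$ with $f_\Omega(x)<\infty$, $\zeta=(y,h)\in E$, $\|y-x^c\|\le\delta/8$ and $0<\rho\le\delta/8$. The point $x$ is its anchor. The state is sound if $x$ is stationary or $B_\rho(\zeta)\subset E$.*

Two procedures produce states. Each receives its own confidence parameter $\beta'\in(0,1)$.

The START step at a point $x$ sets $h=2f(x)/\varepsilon+\delta/16$ and $M=\lceil p^{-1}\ln(2/\beta')\rceil$. It draws up to $M$ independent uniform points $y\in B_r(x^c)$. At the first one with $(y,h)\in E$, it returns the state $(x,(y,h),\rho)$ with $\rho=\beta'\theta r/(2nM)$. If there is none, it reports failure.

The POLL step at a state $(x,\zeta,\rho)$ maintains a convex set $P$ of candidate directions. It tries a direction near the centroid of $P$, and uses each unsuccessful trial to cut $P$. It is stated in Figure 1, with the constants

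$$T=\ln\frac{800N^2}{\theta},\qquad \tau=\frac1{480T},\qquad \alpha=\frac{\theta}{80N^2},\qquad K=\Big\lceil600T\Big(NT+\ln\frac2{\beta'}\Big)\Big\rceil,\qquad \gamma=\frac{\beta'}{8K},$$

$$m=\Big\lceil\frac{32N^2}{\tau^2}\ln\frac{6N}\gamma\Big\rceil,\qquad \rho_+=\frac{\gamma\theta\alpha\delta}{4n},\qquad J=\Big\lceil\log_2\frac{8Nm\delta}{\gamma\min\{\rho,\rho_+\}}\Big\rceil,\qquad \sigma=2^{-J-1}\delta .$$

> 0. INITIALIZATION: Let $P=\{(w,k)\in\mathbb R^n\times\mathbb R:\|w\|\le\frac54,\ -\frac54\le k\le-\frac34\}$. Perform rounds consisting of Steps 1–4. Report failure after $K$ rounds, or as soon as $P$ has empty interior.
>
> 1. TRIAL: For $d$ uniform in $P$, let $b=\mathbb E[d]$ and $H=(\mathbb E[dd^\top])^{1/2}$. Set $u=b+(w,0)$ with $w$ uniform in $B_\alpha(0)\subset\mathbb R^n$. If $\zeta_+=(y_+,h_+)=\zeta+\frac\delta4u$ lies in $E$, return the state $((y_+,x^d),\zeta_+,\rho_+)$.
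>
> 2. BISECTION: Set $[t^-,t^+]=[0,\delta/4]$ and repeat the following $J$ times. At the midpoint $t$, test $30000J$ points $\zeta+tu+\sigma H\omega_i$. If at least half lie in $E$, set $t^-=t$; otherwise set $t^+=t$.
>
> 3. NORMAL: Independently draw $t$ uniformly in $[t^-,t^+]$ and $\ln s$ uniformly in $[-T,0]$. Set $Z=\sqrt{1-s^2}\,\omega$ and
> $$\hat g=\frac1m\sum_{i=1}^m\omega_i\,\mathbf 1_E\big(\zeta+tu+\sigma H(Z+s\omega_i)\big).$$
>
> 4. CUT: Replace $P$ by $\{d\in P:\langle\hat g,H^{-1}d\rangle\ge-\tau\}$.

**Fig. 1** The POLL step. All random draws are fresh.

A DESCENT launched at $x$ calls START, and then calls POLL on each returned state until a failure is reported. Its output is the last anchor, or $x$ if START fails. The complete method, in Figure 2, follows the extended poll of [1].

> 0. INITIALIZATION: Let $x_1$ be the output of a DESCENT launched at $x_0$, and set $k=1$.
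>
> 1. EXTENDED POLL: For each $y\in\mathcal N(x_k)\setminus\{x_k\}$ with $f_\Omega(y)\le f(x_k)+\xi$, let $z(y)$ be the output of a DESCENT launched at $y$. As soon as $f(z(y))<f(x_k)-\eta$, set $x_{k+1}=z(y)$, increase $k$, and begin Step 1 again.
>
> 2. TERMINATION: If no neighbor gives this decrease, return $x^*=x_k$ and the endpoints $z(y)$ of the last extended poll.

**Fig. 2** The MV-CPDS algorithm. The $j$-th call to START or POLL in the run uses $\beta'=\beta/(2j^2)$.

## 3 Convergence Results

We first collect the assumptions and the known facts that we need. We then analyze the two procedures, and finally prove the main theorems.

### 3.1 Preliminaries

The following assumptions hold throughout.

- **A1.** The function $f_\Omega$ is Borel measurable and bounded below.
- **A2.** The initial point satisfies $f_\Omega(x_0)-\inf f_\Omega\le\Gamma<\infty$.
- **A3.** Each $x\in\Omega$ has at most $\nu$ discrete neighbors other than itself.

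As in [1], cones and derivatives are taken with respect to the continuous variables. Fix $x\in\Omega$ and write $X=\Omega^c(x^d)$. The hypertangent cone $T^H_\Omega(x)$ consists of the vectors $v$ such that $y+tw\in X$ for all $y\in X$ near $x^c$, all $w$ near $v$ and all small $t>0$. The Clarke tangent cone $T^{Cl}_\Omega(x)$ consists of the vectors $v$ such that $\operatorname{dist}(y+tv,X)/t\to0$ as $y\to x^c$ in $X$ and $t\downarrow0$. For Lipschitz $f$, let

$$f^\circ(x;v)=\limsup_{\substack{y\to x^c,\ t\downarrow0\\ y,\ y+tv\in X}}\frac{F(y+tv)-F(y)}t .$$

The point $x$ is *Clarke stationary* if $f^\circ(x;v)\ge0$ for all $v\in T^{Cl}_\Omega(x)$.

We use three published facts.

- **F1** [14, Theorem 4.1]. If the uniform distribution on a convex body $P\subset\mathbb R^N$ has mean $b$ and covariance $\Sigma$, then $\|\Sigma^{-1/2}(d-b)\|\le N+1$ for all $d\in P$.
- **F2** [18, Section 5]. A nonconstant linear function of a uniform point of a convex body has a log-concave density. A real random variable with a log-concave density falls below its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation.
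- **F3** [8, Section 2.4]. The cone $T^{Cl}_\Omega(x)$ is closed and convex. If $T^H_\Omega(x)$ is nonempty, it is the interior of $T^{Cl}_\Omega(x)$.

### 3.2 Cutting Planes from Binary Answers

The first lemma shows that, near a point with a descent direction, a random point is unlikely to be close to the boundary.

**Lemma 4** *Suppose that $\bar x$ has a descent direction. Let $y$ be uniform in a ball of radius $\bar r\le\delta/8$ whose center is within $\delta/2$ of $\bar x^c$. Let $h\in\mathbb R$ and $0<\rho\le\theta\bar r$. In the category of $\bar x$, each of the following events has probability at most $n\rho/(\theta\bar r)$:*

*(a) $B_\rho((y,h))$ meets both $E$ and its complement;*

*(b) $F$ takes both finite and infinite values on $B_\rho(y)$.*

*Proof.* Let $v$ be the descent direction, which is nonzero by (2), and put $\lambda=\rho/\theta\le\bar r$. All points of $\mathbb R^n$ used below lie in $B_\delta(\bar x^c)$. For each $y'\in B_\rho(y)$, two applications of (2) give

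$$F(y+\lambda v)+\varepsilon\lambda\le F(y')\le F(y-\lambda v)-\varepsilon\lambda .$$

Let $X=\{F\le\varepsilon h/2\}$ in case (a) and $X=\{F<\infty\}$ in case (b). Since $\lambda\ge\rho$, the event in question implies that $y+\lambda v\in X$ and $y-\lambda v\notin X$.

If both $y$ and $y+tv$ had this property with $t>2\lambda$, then (2) would lead from $y+\lambda v\in X$ to $y+(t-\lambda)v\in X$, a contradiction. Hence the event meets each line parallel to $v$ in a set of length at most $2\lambda$. Its volume is therefore at most $2\lambda V$, where $V$ is the $(n-1)$-dimensional volume of an equatorial section of the ball. The ball contains the double cone over that section, whose volume is $2\bar rV/n$. The ratio of these volumes is $n\lambda/\bar r$. ∎

For a Borel set $A\subset\mathbb R^N$ and $s>0$, define

$$q_A(z,s)=\mathbb P(z+s\omega\in A),\qquad g_A(z,s)=s\nabla_zq_A(z,s)=\mathbb E\big[\omega\,\mathbf 1_A(z+s\omega)\big].$$

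Projecting on a unit vector shows that $\|g_A\|\le1/\sqrt{2\pi}<0.4$.

The next lemma is the reason why $\theta$ enters only through $T$. The vector $g_A$ may be tiny at any given scale, but its average length over the scales is at least of order $1/T$.

**Lemma 5** *Let $A\subset\mathbb R^N$ be a Borel set with $\frac14\le q_A(0,1)\le\frac34$. Suppose that $A+tB_{\theta/2}(a')\subset A$ for all $t>0$, where $\|a'\|\le2N$. If $(s,Z)$ is drawn as in Step 3 of Figure 1, then*

$$\mathbb E\|g_A(Z,s)\|\ge\frac1{6T}\qquad\text{and}\qquad\mathbb E\,g_A(Z,s)=\frac{1-e^{-T}}T\,g_A(0,1).$$

*Proof.* We drop the subscript $A$. For fixed $s$ we have $\mathbb E\,q(z+Z,s)=q(z,1)$. Differentiating at $z=0$ gives $\mathbb E[g(Z,s)\mid s]=s\,g(0,1)$, and averaging over $s$ proves the second claim.

Let $W$ be a standard Brownian motion in $\mathbb R^N$. Put $q_0=q(0,1)$, $s_0=e^{-T}=\theta/(800N^2)$ and $q_1=q(W_{1-s_0^2},s_0)$. The process $q(W_t,\sqrt{1-t})=\mathbb P(W_1\in A\mid W_t)$ is a martingale, so $\mathbb Eq_1=q_0$. Itô's formula and the substitution $t=1-s^2$ give

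$$\mathbb Eq_1^2-q_0^2=2\int_{s_0}^1\mathbb E\|g(W_{1-s^2},s)\|^2\,\frac{ds}s=2T\,\mathbb E\|g(Z,s)\|^2. \tag{3}$$

The left side equals $q_0(1-q_0)-\mathbb E[q_1(1-q_1)]$, and

$$\mathbb E[q_1(1-q_1)]=\mathbb P(V\in A,\ V'\notin A),\qquad V=W_{1-s_0^2}+s_0\omega,\quad V'=W_{1-s_0^2}+s_0\omega'.$$

Put $\lambda=1/(40N)$. If $V-\lambda a'\in A$, then $V\in A$. If in addition $\|V'-V\|<\lambda\theta/2$, then $V'\in A$. Since $V$ is standard Gaussian, the bound on $g$ and Markov's inequality yield

$$\mathbb P(V\in A,\ V'\notin A)\le q(0,1)-q(-\lambda a',1)+\frac{8Ns_0^2}{\lambda^2\theta^2}\le0.02+0.02 .$$

Thus (3) gives $\mathbb E\|g\|^2\ge(\frac3{16}-0.04)/(2T)\ge0.07/T$. The first claim follows from $\|g\|^2\le0.4\|g\|$. ∎

We next describe when a cut makes progress.

**Lemma 6** *Let $P$, $b$ and $H$ be as in Step 1 of Figure 1.*

*(a) We have $\|H\|\le2$, $\|H^{-1}b\|\le1$, and $\|H^{-1}d\|\le2N$ for all $d\in P$.*

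*(b) If $\langle\hat g,H^{-1}b\rangle+2\tau\le\|\hat g\|/4$, then Step 4 removes at least one tenth of the volume of $P$.*

*Proof.* The first bound holds because $P\subset B_2(0)$. Let $\Sigma$ be the covariance matrix of $P$, so that $H^2=\Sigma+bb^\top$. From $H^2\succeq bb^\top$ we get $\|H^{-1}b\|\le1$. From $H^2\succeq\Sigma$ and F1 we get $\|H^{-1}(d-b)\|\le N+1$. Since $N+2\le2N$, this proves (a).

In (b), the hypothesis forces $\hat g\ne0$. For $d$ uniform in $P$, the variable $Y=\langle\hat g,H^{-1}d\rangle$ has mean $\mu=\langle\hat g,H^{-1}b\rangle$ and second moment $\|\hat g\|^2$. If $\mu\le-\tau$, then $\mathbb P(Y<-\tau)\ge1/e$ by F2. Otherwise, both $|\mu|$ and $\mu+\tau$ are at most $\mu+2\tau\le\|\hat g\|/4$. The standard deviation of $Y$ is then at least $\sqrt{15}\|\hat g\|/4$, and F2 gives $\mathbb P(Y<-\tau)\ge1/e-1/\sqrt{15}>0.1$. ∎

Call an execution of START or POLL *correct* if it returns a sound state, or if it reports failure and its input point $x$ is stationary.

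**Proposition 7** *A call to START at an accessible point, or to POLL at a sound state, is correct with probability at least $1-\beta'$.*

*Proof.* A call to START at a stationary point is always correct. At any other accessible point, it fails with probability at most $e^{-pM}\le\beta'/2$. By Lemma 4(a), it returns an unsound state with probability at most $Mn\rho/(\theta r)=\beta'/2$.

Now consider POLL, and suppose first that $x$ is stationary. The only possible error is to return an unsound state. In each round, $y_+$ is conditionally uniform in a ball of radius $\alpha\delta/4$, and $h_+$ is fixed. An error requires this ball to contain a point with a descent direction. In that case, Lemma 4(a) bounds the probability of an error in the round by $\gamma$. Since $K\gamma<\beta'$, the claim follows.

For the rest of the proof, $x$ has a descent direction $v$, and so $B_\rho(\zeta)\subset E$.

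*A monotone model of $E$.* Define

$$a=(v,-1),\qquad C=\{td:t\ge0,\ d\in B_\theta(a)\},\qquad U=B_\delta(x^c)\times\mathbb R,\qquad \hat E=(E\cap U)+C .$$

The set $\hat E$ is the union of $E\cap U$ and an open set, so it is Borel. We have

$$\hat E+C\subset\hat E\qquad\text{and}\qquad\hat E\cap U=E\cap U. \tag{4}$$

The inclusion holds because $C$ is a convex cone. For the equality, let $(y,h)\in E\cap U$ and $(w,k)\in B_\theta(a)$, with $y+tw\in B_\delta(x^c)$. Since $k\ge-2$, inequality (2) gives $F(y+tw)\le\frac\varepsilon2(h-2t)\le\frac\varepsilon2(h+tk)$.

Let $Q$ be the convex hull of the $2N$ points $a\pm\frac\theta2e_i$. It lies in $C$ and in the initial set $P$, and its volume is $\theta^N/N!$. In a given round, define

$$A_t=\{z:\zeta+tu+\sigma Hz\in\hat E\},\qquad\varphi(t)=q_{A_t}(0,1),$$

and let $g=g_{A_t}(Z,s)$ for the values of $t,s,Z$ drawn in Step 3.

*Exceptional events.* Consider a round that begins with $Q\subset P$. Each of the following four events has conditional probability at most $\gamma$.

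(i) The ball $B_{\rho_+}(\zeta_+)$ meets both $E$ and its complement. The first $n$ coordinates of $\zeta+tu$ stay within $\delta/8+(\frac54+\alpha)\delta/4\le\delta/2$ of $x^c$ for $0\le t\le\delta/4$, so Lemma 4(a) applies.

(ii) A point tested in Step 2 or 3 lies outside $U$. Each such point is $\zeta+tu$ plus $\sigma H$ times a standard Gaussian vector. By Markov's inequality, it leaves $U$ with probability at most $16N\sigma^2/\delta^2=4N4^{-J}$. There are at most $(J^2+1)m\le2^{J+1}m$ such points, and $8Nm2^{-J}\le\gamma$.

(iii) At some midpoint $t$ in Step 2, the fraction of the test points that lie in $\hat E$ differs from $\varphi(t)$ by more than $1/240$. Hoeffding's inequality bounds the probability by $2Je^{-J}\le4\cdot2^{-J}\le\gamma$.

(iv) Let $\tilde g$ be the vector $\hat g$ computed with $\hat E$ in place of $E$. The event is that $|\langle\tilde g-g,c\rangle|>\tau$ for some $c$ among the $3N$ vectors $\sqrt Ne_i$ and $H^{-1}(a\pm\frac\theta2e_i)$. These vectors have norm at most $2N$ by Lemma 6(a). Given $t,s,Z$, the variable $\langle\tilde g,c\rangle$ is an average of $m$ independent copies of a variable $Y$ with mean $\langle g,c\rangle$ and $|Y|\le|\langle\omega,c\rangle|$. Symmetrization gives

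$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\mathbb E\cosh(2\lambda Y)\le e^{2\lambda^2\|c\|^2}\qquad(\lambda\in\mathbb R).$$

By Chernoff's bound, the event has probability at most $6N\exp(-m\tau^2/(32N^2))\le\gamma$.

*The cuts preserve $Q$.* By (4), the function $q_{A_t}(\cdot,s)$ is nondecreasing along $H^{-1}d$ for every $d\in C$. Hence $\langle g,H^{-1}d\rangle\ge0$ on $Q$. Outside (ii) and (iv), we have $\hat g=\tilde g$ and $\|\hat g-g\|\le\tau$, and every vertex of $Q$ survives the cut. Thus $Q\subset P$ until the first exceptional event, and the probability that one ever occurs is at most $4K\gamma=\beta'/2$.

*The cuts reduce the volume.* Suppose that the trial of a round is unsuccessful and that no exceptional event has occurred by the end of Step 2. We condition on the history up to that moment.

Lemma 6(a), applied to opposite vertices of $Q$, gives $\|H^{-1}e_i\|\le4N/\theta$. Therefore $\|H^{-1}\|\le4N^2/\theta$, and

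$$\|H^{-1}(u-b)\|\le\tfrac1{20},\qquad\|H^{-1}u\|\le\tfrac{21}{20}. \tag{5}$$

The ball $B_\rho(\zeta)$ lies in $\hat E$. By (4) and the absence of (i), the ball $B_{\rho_+}(\zeta_+)$ misses $\hat E$. Since $4N\sigma^2\le\frac12\min\{\rho,\rho_+\}^2$, Markov's inequality gives $\varphi(0)\ge\frac12\ge\varphi(\delta/4)$. The bisection therefore ends with

$$t^+-t^-=\sigma/2,\qquad\varphi(t^-)\ge\tfrac12-\tfrac1{240},\qquad\varphi(t^+)\le\tfrac12+\tfrac1{240}. \tag{6}$$

Moreover, $\sigma\varphi'(t)=\langle g_{A_t}(0,1),H^{-1}u\rangle$, so $|\varphi'|\le0.42/\sigma$ by (5). It follows that $\frac14\le\varphi\le\frac34$ on $[t^-,t^+]$.

Put $a'=H^{-1}a$. Then $\|a'\|\le2N$ and $HB_{\theta/2}(a')\subset B_\theta(a)$, so Lemma 5 applies to $A_t$ for every $t\in[t^-,t^+]$. Averaging over $t$ and using (6), we obtain

$$\mathbb E\|g\|\ge\frac1{6T},\qquad\mathbb E\langle g,H^{-1}u\rangle=\frac{1-e^{-T}}T\cdot2\big(\varphi(t^+)-\varphi(t^-)\big)\le\frac1{60T}.$$

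The variable $\Psi=\|g\|/5-\langle g,H^{-1}u\rangle$ thus has mean at least $1/(60T)=8\tau$, and it never exceeds $\frac12$. Consequently,

$$\mathbb P(\Psi\ge4\tau)\ge\frac1{60T}.$$

If $\Psi\ge4\tau$ and $\|\hat g-g\|\le\tau$, then (5) gives

$$\tfrac14\|\hat g\|-\langle\hat g,H^{-1}b\rangle\ \ge\ \tfrac14\|g\|-\langle g,H^{-1}b\rangle-\tfrac54\tau\ \ge\ \Psi-\tfrac54\tau\ \ge\ 2\tau .$$

By Lemma 6(b), the cut then removes at least one tenth of the volume.

*Conclusion.* Let $P_k$ be the set $P$ after $k$ rounds. Let $G_k$ be the event that these $k$ rounds are completed with no successful trial and no exceptional event. We have shown that

$$\mathbb E\big[\operatorname{vol}(P_{k+1})\mathbf 1_{G_{k+1}}\big]\le\Big(1-\frac1{600T}\Big)\,\mathbb E\big[\operatorname{vol}(P_k)\mathbf 1_{G_k}\big].$$

On $G_K$ we have $Q\subset P_K$, while $\operatorname{vol}(P_0)/\operatorname{vol}(Q)\le(3N/\theta)^N\le e^{NT}$. Hence

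$$\mathbb P(G_K)\le\exp\big(NT-K/(600T)\big)\le\beta'/2 .$$

Outside $G_K$ and the exceptional events, some trial succeeds, and the absence of (i) makes the returned state sound. ∎

### 3.3 Main Results

There are four theorems. The first bounds the cost for a general barrier function. The second is the finite counterpart of Theorems 10 and 11 of [1]. The third recovers the asymptotic conclusions of [1] without a density hypothesis, and the fourth shows that the start-up cost cannot be removed.

Define

$$D=1+\nu\Big(1+\frac\Gamma\eta\Big),\qquad S=2D+\frac{16\big(\Gamma+(D-1)(\xi+\eta)\big)}{\delta\varepsilon}. \tag{7}$$

Without categorical variables, $\nu=0$, $D=1$ and $S=2+16\Gamma/(\delta\varepsilon)$.

**Theorem 8** *Under A1–A3, MV-CPDS always stops after*

$$O\big(Sn^3\Lambda^5+D\Lambda/p\big)\ \text{ evaluations},\qquad\Lambda=\ln\frac{nS\delta}{\theta rp\beta}.$$

*Its output has the following properties.*

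1. *We have $f(x^*)\le f(x_0)$, and $f(x^*)\le f_\Omega(y)+\eta$ for all $y\in\mathcal N(x^*)$.*
2. *For each $y\in\mathcal N(x^*)\setminus\{x^*\}$ with $f_\Omega(y)\le f(x^*)+\xi$, the endpoint $z(y)$ is feasible, has the category of $y$, and satisfies $f(x^*)-\eta\le f(z(y))\le f(y)$.*
3. *Outside an event of probability at most $\beta$, if all descents are launched at accessible points, then $x^*$ and all these endpoints are $(\delta,\theta,\varepsilon)$-stationary.*

*Proof.* A successful POLL lowers $h$ by at least $3\delta/16$. Hence, if a descent from $y$ to $z$ contains $j\ge1$ successful polls, then

$$f(z)\le f(y)+\frac\varepsilon2\Big(\frac\delta{16}-\frac{3j\delta}{16}\Big)\le f(y)-\frac{j\delta\varepsilon}{16}.$$

If $j=0$, then $z=y$. By A1, every descent is finite. Each restart of the extended poll lowers $f$ by more than $\eta$, so there are at most $1+\Gamma/\eta$ extended polls and at most $D$ descents. Properties 1 and 2 now follow from the stopping rule.

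We next add up the decreases $f(y)-f(z)$. The first descent contributes $f(x_0)-f(x_1)$. A later descent contributes at most $\xi+f(x_k)-f(x_{k+1})$ if it produces $x_{k+1}$, and at most $\xi+\eta$ otherwise. The sum is at most $\Gamma+(D-1)(\xi+\eta)$. Each descent has one START and at most one failed POLL, so there are at most $S$ calls in all.

Every call therefore has $\beta'\ge\beta/(2S^2)$. The definitions in Section 2 give $M=O(\Lambda/p)$, $T=O(\Lambda)$, $K=O(n\Lambda^2)$ and $m=O(n^2\Lambda^3)$. The radius returned by a call does not depend on the radius that it received, so $J=O(\Lambda)$ in every call. A POLL costs at most $K(1+30000J^2+m)=O(n^3\Lambda^5)$ evaluations. The START steps cost $O(D\Lambda/p)$ in total, and evaluating $x_0$ and the neighbors costs at most $D$.

By Proposition 7, the probability that some call receives an accessible point or a sound state and is incorrect is at most $\sum_j\beta/(2j^2)<\beta$. Outside this event, if all launch points are accessible, induction shows that every call is correct. Each descent ends with a failure reported at its output, which is therefore stationary. ∎

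The next result verifies accessibility and expresses the conclusion through $f^\circ$. For $x\in\Omega$, define the closed convex cone

$$\mathcal T_\delta(x)=\bigcap\big\{T^{Cl}_\Omega(y,x^d):\ y\in\Omega^c(x^d)\cap B_\delta(x^c)\big\}.$$

Our uniform hypertangent condition, with constant $\kappa\in(0,1]$, is the following:

$$\text{for each }x\in\Omega,\ \ \mathcal T_\delta(x)\text{ contains a ball of radius }\kappa\text{ centered at a unit vector.} \tag{8}$$

If $\Omega$ is compact and all its hypertangent cones are nonempty, then (8) holds for some $\kappa$ and all small $\delta$. This follows by covering $\Omega$ with finitely many of the neighborhoods in the definition of $T^H_\Omega$ and taking a Lebesgue number.

**Theorem 9** *In addition to A1–A3, assume that*

- *$\Omega^d$ is finite, and $y^c=x^c$ for all $y\in\mathcal N(x)$;*
- *each $\Omega^c(x^d)$ is closed, $f$ is finite and $L$-Lipschitz on it with $L\ge\varepsilon$, and (8) holds;*
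- *$x_0^c$ is drawn uniformly from a ball of radius $r_0\le\delta/8$ contained in $\Omega^c(x_0^d)$, and A2 holds throughout this ball.*

*Take $\theta=\kappa\varepsilon/(3L)$, $p=1$, and $r$ as in (10) below. Then MV-CPDS stops after*

$$O\Big(Sn^3\ln^5\frac{nS\,|\Omega^d|\,L\delta}{\kappa\varepsilon r_0\beta}\Big)$$

*evaluations, and properties 1 and 2 of Theorem 8 hold. With probability at least $1-2\beta$, each point $x$ among $x^*$ and the endpoints $z(y)$ is $(\delta,\theta,\varepsilon)$-stationary and satisfies*

$$\sup\big\{f^\circ((y,x^d);v):\ y\in\Omega^c(x^d)\cap B_\delta(x^c)\big\}\ge-2\varepsilon\quad\text{for all unit }v\in\mathcal T_\delta(x). \tag{9}$$

*Proof.* Let $\bar K$ be the value of $K$ for $\beta'=\beta/(2S^2)$. Put $R=1+S\bar K$ and $r_1=\min\{r_0,\alpha\delta/4\}$. Neither depends on $r$, so we may set

$$r=\min\Big\{\frac{\varepsilon\delta}{32L},\ \frac{\beta\theta r_1}{nR\,|\Omega^d|}\Big\}. \tag{10}$$

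The evaluation bound then follows from Theorem 8.

The continuous part of every launch point is either $x_0^c$ or a trial point $y_+$ from Step 1 of Figure 1. There are at most $R$ such points. Given the past, each is uniform in a ball of radius between $r_1$ and $\delta/8$.

Fix one of these points and a category. Consider the event that, in this category, the point is feasible, is not stationary, and is at distance less than $r$ from an infeasible point. If the ball contains no point with a descent direction, this event is empty. Otherwise, Lemma 4(b) bounds its probability by $nr/(\theta r_1)$. By (10), with probability at least $1-\beta$ none of these events occurs. Every nonstationary launch point is then the center of a feasible ball of radius $r$, and it is accessible because $Lr\le\varepsilon\delta/32$. Theorem 8 now gives stationarity with probability at least $1-2\beta$.

It remains to show that a stationary point $x$ satisfies (9). Write $X=\Omega^c(x^d)$. We first recall Nagumo's argument, which shows that a segment in $B_\delta(x^c)$ that starts at $y\in X$ and has direction $w\in\mathcal T_\delta(x)$ stays in $X$. Let $\psi(t)=\operatorname{dist}(y+tw,X)$. Near a zero of $\psi$, the points of $X$ nearest to $y+tw$ lie in $B_\delta(x^c)$, so $w$ is tangent to $X$ at these points. The upper right Dini derivative of $\psi$ is therefore nonpositive there. Since $\psi$ is Lipschitz and $\psi(0)=0$, it vanishes along the whole segment.

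Suppose that (9) fails for a unit vector $v$. Let $v_0$ be the unit vector given by (8), and put $\lambda=\varepsilon/(3L)$ and $\bar v=(1-\lambda)v+\lambda v_0$. Then $\|\bar v\|\le1$, and $B_\theta(\bar v)\subset\mathcal T_\delta(x)$ by convexity. Every $w\in B_\theta(\bar v)$ satisfies $\|w-v\|\le3\lambda$. For $y\in X\cap B_\delta(x^c)$ and small $t>0$, both $y+tv$ and $y+tw$ lie in $X$. Hence

$$\limsup_{t\downarrow0}\frac{F(y+tw)-F(y)}t\le f^\circ((y,x^d);v)+3\lambda L\le-\varepsilon .$$

Integrating along feasible segments gives (2) for $\bar v$, which contradicts stationarity. ∎

Letting the tolerances vanish gives exact Clarke stationarity. The next result needs neither an interior starting point nor condition (8), and it makes no claim of polynomial cost.

**Theorem 10** *Under A1 and A3, run MV-CPDS for $j=1,2,\dots$ from any points of finite value, with $\delta_j,\theta_j,\varepsilon_j,\eta_j\to0$, $p_j=(\theta_j/2)^n$ and $\sum_j\beta_j<\infty$. Almost surely, the following hold.*

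1. *Let $\hat x\in\Omega$ be any limit point of the outputs $x_j^*$, or of endpoints returned with them. If $T^H_\Omega(\hat x)\ne\emptyset$ and $f$ is Lipschitz near $\hat x$ in the continuous variables, then $\hat x$ is Clarke stationary.*
2. *Let $(\hat x,\hat y)\in\Omega\times\Omega$ be a limit point of $(x_j^*,y_j)$, where $y_j\in\mathcal N(x_j^*)$. If $f$ is lower semicontinuous at $\hat x$ and upper semicontinuous at $\hat y$, then $f(\hat x)\le f(\hat y)$.*

*Proof.* The second claim follows from property 1 of Theorem 8. With this choice of $p_j$, every launch point is accessible. By the Borel–Cantelli lemma, almost surely the points returned by run $j$ are $(\delta_j,\theta_j,\varepsilon_j)$-stationary for all large $j$.

Suppose that $f^\circ(\hat x;v)<-3c<0$ for some $v\in T^{Cl}_\Omega(\hat x)$, and let $L$ be a local Lipschitz constant. Choose $v_0\in T^H_\Omega(\hat x)$ with $L\|v_0\|\le c$. By F3, $v_1=v+v_0$ is hypertangent. For feasible $y$ near $\hat x^c$, $w$ near $v_1$ and small $t>0$, the points $y'=y+tv_0$, $y'+tv=y+tv_1$ and $y+tw$ are feasible, and

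$$F(y+tw)-F(y)\le Lt\|w-v_1\|+\big[F(y'+tv)-F(y')\big]+Lt\|v_0\|\le-ct .$$

Joining short segments extends this inequality to every segment of direction $w$ in a small ball about $\hat x^c$. Thus a positive multiple of $v_1$ is a descent direction at $\hat x$ for some fixed positive parameters. For large $j$, it is also a $(\delta_j,\theta_j,\varepsilon_j)$-descent direction at the returned points that converge to $\hat x$. This is a contradiction. ∎

The KKT and contingent statements in Theorems 10 and 11 of [1] are deduced there from Clarke stationarity, using strict differentiability of $f$ or regularity of $\Omega$. They therefore hold here under the same additional hypotheses.

Finally, the term of order $1/p$ in Theorem 8 is necessary, even for a linear objective on a convex set.

**Theorem 11** *Let $n\ge2$ and $\delta,\theta,\varepsilon\le\frac12$. There are a number $p\le\theta^{n-1}/2$ and a family of convex problems, with no categorical variables and $\Gamma=1$, in which $x_0=0$ is accessible with this $p$, such that the following holds. Any randomized algorithm that uses at most $k$ evaluations, and returns a $(\delta,\theta,\varepsilon)$-stationary point with probability at least $\frac12$ on each of these problems, has $k+1\ge1/(2p)\ge\theta^{1-n}$.*

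*Proof.* For a unit vector $v$, let $C_v$ be the closed circular cone with axis $v$ and half-angle $\arcsin\theta$. Put $\Omega=\{y\in C_v:\langle v,y\rangle\le1\}$ and $f(y)=-\langle v,y\rangle$. Then $v$ is a descent direction at $0$. The origin is accessible with $p$ equal to the fraction of the unit sphere that lies in $C_v$. The substitution $\sin\psi=\theta\sin\phi$ in the numerator gives

$$p=\frac{\int_0^{\arcsin\theta}\sin^{n-2}\psi\,d\psi}{\int_0^\pi\sin^{n-2}\psi\,d\psi}\le\frac{\theta^{n-1}}2 .$$

Draw $v$ uniformly and fix the random choices of the algorithm. Simulate it for at most $k$ evaluations, answering $0$ at the origin and $\infty$ elsewhere. Its queries and output include at most $k+1$ nonzero points, which do not depend on $v$. Unless one of them lies in $C_v$, the true run agrees with the simulation and returns the origin or an infeasible point. The probability of success is therefore at most $(k+1)p$. ∎

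**Remark 12** *Suppose in Theorem 9 that $f(\cdot,x^d)$ is Lipschitz on a neighborhood of $X=\Omega^c(x^d)$. Then (9) implies the constrained Goldstein condition of Ding and Yuan [10],*

$$\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{y\in X\cap B_\delta(x^c)}\big(\partial f(y,x^d)+N_X(y)\big)\Big)\le2\varepsilon,$$

*where $\partial f$ is the Clarke generalized gradient and $N_X$ is the limiting normal cone. Indeed, if the distance were $c>2\varepsilon$, some unit vector $v$ would have inner product at most $-c$ with every element of this set. Since the Clarke tangent cone is the polar of $N_X(y)$, we would have $v\in\mathcal T_\delta(x)$ and $f^\circ((y,x^d);v)\le-c$ for all these $y$, contrary to (9).*

## 4 Concluding Remarks

Under the hypotheses of Theorem 9, a dense set of poll directions is not needed: polynomially many evaluations give approximate Clarke stationarity at the final iterate and at its extended poll endpoints. Theorem 11 shows that some condition on the starting point is necessary for such a bound. Randomization is necessary as well, since deterministic methods need exponentially many evaluations in $n$ even without constraints [11]. There is no conflict with the lower bound of order $\delta^{-1}\varepsilon^{-3}$ in [15], whose dimension grows as the tolerances shrink.

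MV-CPDS is not an instance of MV-MADS, because it has no mesh and accepts points by a decreasing threshold. It requires a lower bound on $f$ to exist, where [1] requires bounded iterates. We count only evaluations and treat the moments of $P$ as exact. They can be approximated by random walks without further evaluations [5], but we have not analyzed that variant. The constants are large, and we do not know whether the factor $n^3$ is optimal.

## References

1. M. A. Abramson, C. Audet, J. W. Chrissis, and J. G. Walston. Mesh adaptive direct search algorithms for mixed variable optimization. *Optimization Letters*, 3:35–47, 2009. Theorem numbers refer to the preprint of July 16, 2007.
2. C. Audet, P.-Y. Bouchet, and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.
3. C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17:188–217, 2006.
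4. C. Audet, Y. Diouane, E. Hallé-Hannan, S. Le Digabel, and C. Tribes. CatMADS: Mesh adaptive direct search for constrained blackbox optimization with categorical variables. arXiv:2506.06937, 2025.
5. D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51:540–556, 2004.
6. G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
7. J. Chen, M. I. Jordan, and M. J. Wainwright. HopSkipJumpAttack: A query-efficient decision-based attack. arXiv:1904.02144, 2019.
8. F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.
9. D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In *Advances in Neural Information Processing Systems 35*, 2022.
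10. Y. Ding and Y.-X. Yuan. Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739, 2026.
11. Y. Ding and Y.-X. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
12. A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13:14–22, 1977.
13. B. Grimmer and Z. Jia. Goldstein stationarity in Lipschitz constrained optimization. Optimization Online, 2023.
14. R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13:541–559, 1995.
15. G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
16. G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *Journal of Machine Learning Research*, 25, 2024.
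17. Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. arXiv:1706.07357, 2017.
18. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.
19. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
20. K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
21. J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.
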